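\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\n}{\mathbf{n}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Inference and the Kesten--Stigum Bound\\
in Collective Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collective graphical model (CGM) describes $N$ independent
individuals who are seen only through counts. Its Gaussian
approximation (GCGM) is justified by the central limit theorem on a
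fixed graph. This paper asks whether one population size is enough for
all trees at once. There is reason for doubt: the GCGM estimate is
linear, and on deep trees exact inference can recover information that
every linear estimator loses. We show that a large enough population
removes this advantage. For Potts models with $L$ states and
transition probabilities at least $\delta/L$, the GCGM posterior mean
has relative mean-square error at most $200L/(\delta^4N)$, for every
tree and every set of exactly observed nodes. The rate $L/N$ is
optimal. A bound of the same form holds for all positive binary
models, and for the slowest mode of any positive reversible model. We
also show that, for every ergodic reversible channel and every large
enough fixed $N$, the Kesten--Stigum bound is the exact threshold for
reconstruction from counts. An electrical criterion decides every
tree, including the critical ones. For Potts channels with
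$d\lambda^2\le 1<d\lambda$ on the $d$-ary tree, reconstruction
disappears at a population of order exactly $L$.
\end{abstract}

\section{Introduction}

Suppose that $N$ sites of a genome evolve independently along a tree
of species, and that for each living species we know only its
composition, that is, how many sites carry each letter. We would like
to infer the composition of the common ancestor. This is an inference
problem in a collective graphical model \citep{sd11}. The
\emph{individual model} is a Markov model on the tree, the population
consists of $N$ independent copies of it, and the data are the count
vectors at some of the nodes.

Exact inference in CGMs is intractable even on trees \citep{sskd13}.
\citet{lsd14} therefore replaced the counts by a Gaussian vector with
the same mean and covariance, the GCGM, and showed that it is the
limit of the CGM when the graph is fixed and $N\to\infty$. In their
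simulations, its error changed little when the domain size $L$ grew
with $N/L$ held fixed.

A limit theorem on a fixed graph leaves open what happens when the
tree is large compared with the population, and the case $N=1$ is a
warning. That case is the reconstruction problem on trees. Take a
$d$-ary tree and a transition matrix whose second eigenvalue has
modulus $\lambda$. Linear estimators based on distant leaves stay
correlated with the root when $d\lambda^2>1$ and fail when
$d\lambda^2<1$ \citep{ks66,mp03}. This \emph{Kesten--Stigum bound} is
also the threshold for exact inference in the Ising model
\citep{brz95}, where an electrical criterion is known for general
trees \citep{ekps00,pp10}. It is the threshold for nearly symmetric
binary channels \citep{bcmr06}, and for Potts channels with three or
four states at large degree \citep{sly11,mss23}. Recent preprints
remove the degree restriction for three states and for four
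ferromagnetic states, and give a capacity criterion in the latter case
\citep{oai26}. For strongly asymmetric channels and for Potts channels
with five or more states, however, exact inference succeeds below the
bound \citep{m01,sly11}. There the GCGM with $N=1$ discards all of the
available information.

This suggests three questions. Does exact inference keep its advantage
when $N$ is large but fixed? Is the GCGM posterior mean close to the
exact one in \emph{relative} terms, uniformly over trees? How large
must $N$ be compared with $L$? We answer them in
Theorems~\ref{info}--\ref{ks} and Proposition~\ref{sharp}. The
advantage ends at a finite population that does not depend on the
tree. For Potts models the relative error is $O(L/N)$, and a
population of order $L$ is both necessary and sufficient.

The proofs follow a single individual while conditioning on the
others. Along each edge the rest of the population hides this
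individual, which adds a term of order $N$ to a resistance. At each
node, nonlinear inference can lower that resistance, but only by an
amount independent of $N$. The closest earlier work is that of
\citet{jm04}, who proved that the Kesten--Stigum bound governs
reconstruction from sufficiently noisy leaves. Our node estimate is a
quantitative relative of theirs and of the moment expansion of
\citet{bcmr06}. The noise level they require deteriorates as
$d\lambda^2\to1$, and their theorem excludes the critical case and
unbounded degrees. Here there is a gain on every edge, which removes
these restrictions. Our edge estimate combines the projection argument
behind Stam's inequality \citep{stam59,jb04} with the ``privacy
blanket'' of \citet{bbgn19}. That a single shuffle leaves information
of order $1/N$ about one individual is known; see, for example,
\citet{scw25}.

The results also bear on reconstruction itself. The count vectors form
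a Markov model on the tree with the same $\lambda$ as the individual
model. So every ergodic reversible channel with $\lambda>0$, including
proper coloring, has the property that the Kesten--Stigum bound is
exact for all of its sufficiently high symmetric powers. This differs
from census reconstruction \citep{mp03}, where one counts over the
leaves. We count over individuals, and the estimator knows the
position of every leaf.

\section{Problem Statement and Notation}

The individual model $(X_u)$ is Markov on a finite tree with root $r$.
Each variable takes values in a set $\X$ of size $L$ and has a
strictly positive marginal $\mu_u$. For a child $v$ of $u$, with edge
marginal $\mu_{uv}$, put
\[
p_v(i,j)=\frac{\mu_{uv}(i,j)}{\mu_u(i)\mu_v(j)},\qquad
\delta=\min_{v,i,j}p_v(i,j),\qquad K=\max_{u,i}\frac1{\mu_u(i)} .
\]
Then $p_v\le K$, and $K\ge L$ with equality for uniform marginals. We
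assume $\delta>0$ except in Section~\ref{sec-ks} and
Appendix~\ref{app-ks}.

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner
product of $L^2$, and use the convention $1/0=\infty$. The
\emph{maximal correlation} of two random variables is
\[
\rho(\xi;Y)=\sup\{\|\E[f(\xi)\mid Y]\| : \E f(\xi)=0,\ \|f(\xi)\|=1\}.
\]
It is symmetric and is submultiplicative along Markov chains. Let
$\lambda_v=\rho(X_u;X_v)$ and $\tau_v=1-\lambda_v^2$. The transition
from $u$ to $v$ is a mixture in which, with probability $\delta$, the
state is redrawn from $\mu_v$. Hence $\lambda_v\le1-\delta$ and
$\tau_v\ge\delta$.

\paragraph{Counts and Observations.}
Let $X^1,\dots,X^N$ be independent copies of the individual model, let
$\n_u(i)=\sum_m\I(X_u^m=i)$, and let $X_u^-=(X_u^2,\dots,X_u^N)$. The
data $\y$ are the exact counts at an arbitrary set of nodes other than
$r$, and $\y_u$ is the part of $\y$ in the subtree of $u$. We often use
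the fact that the law of $\y_u$ given $X_u^1,\dots,X_u^N$ depends only
on $\n_u$. The GCGM has the first two moments of the CGM, so its
posterior mean $\hat\n_r$ is the orthogonal projection of $\n_r$ onto
the affine functions of $\y$.

We may assume that the observed nodes are exactly the leaves and that
every $\lambda_v>0$. To see this, delete all nodes below an observed
node, all subtrees attached by an edge with $\lambda_v=0$, and then
all subtrees without observations. Given the remaining observations,
the deleted ones are independent of $\n_r$ and have affine conditional
means. So neither the exact posterior nor $\hat\n_r$ changes. We
ignore the trivial case in which no observation remains.

\paragraph{The GCGM Estimate.}
Define resistances by $R_u=0$ at the leaves and, summing over the
children of $u$,
\begin{equation}\label{resist}
\frac1{R_u}=\sum_v\frac{\lambda_v^2}{R_v+\tau_v}.
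\end{equation}

\begin{definition}
A \emph{leading mode} is a family of functions $g_u=g_u(X_u)$ with
mean $0$ and variance $1$ such that $\E[g_ug_v]=\lambda_v$ on every
edge. Given one, let $S=N^{-1/2}\sum_m g_r(X_r^m)$, and let $\hat S$
be the GCGM posterior mean of $S$.
\end{definition}

Every binary model has a leading mode, and there $S$ determines
$\n_r$. A stationary model with a common reversible transition matrix
has one, given up to signs by an eigenfunction whose eigenvalue has
the second largest modulus. In a \emph{Potts model} the marginals are
uniform and each edge has transition probabilities
$\theta\,\I(i=j)+(1-\theta)/L$, where $\theta$ may depend on the edge.
There every standardized function of $X_r$ extends to a leading mode.

Equality in the Cauchy--Schwarz inequality gives
$\E[g_v\mid X_u]=\lambda_vg_u$ and $\E[g_u\mid X_v]=\lambda_vg_v$.
Thus $\eta_v=g_v-\lambda_vg_u$ satisfies
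\begin{equation}\label{eta}
\E[\eta_v\mid X_u]=0,\qquad \E[\eta_v\mid X_v]=\tau_vg_v,\qquad
\|\eta_v\|^2=\tau_v .
\end{equation}
Put $t_u=g_u$ at the leaves. At other nodes put
$t_u=\sum_v\omega_vt_v/\lambda_v$, where the weights
$\omega_v=R_u\lambda_v^2/(R_v+\tau_v)$ sum to one. This is the usual
flow estimator \citep{ekps00,mp03}. We write $t_u^m$ for its value on
individual $m$.

\begin{proposition}\label{linear}
The error $e_u=t_u-g_u$ satisfies $\E[e_u\mid X_u]=0$ and
$\|e_u\|^2=R_u$. Moreover,
\[
\hat S=\frac{N^{-1/2}\sum_m t_r^m}{1+R_r},\qquad
\|\hat S\|^2=\frac1{1+R_r}.
\]
\end{proposition}
\begin{proof}
We have $e_u=\sum_v\omega_v(e_v+\eta_v)/\lambda_v$. By induction the
summands are independent and centered given $X_u$, so
$\|e_u\|^2=\sum_v\omega_v^2(R_v+\tau_v)/\lambda_v^2=R_u$. Next, for a
leaf $w$ in the subtree of the child $v$, induction and \eqref{eta}
give
\[
\E[e_u\mid X_w]=\frac{\omega_v(R_v+\tau_v)}{\lambda_v}\E[g_v\mid X_w]
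=R_u\E[g_u\mid X_w].
\]
So $g_r-t_r/(1+R_r)$ is orthogonal to every function of a single leaf.
Summing over the independent individuals identifies $\hat S$.
\end{proof}

\section{Bounding the Information in the Counts}

In this section, we show that no function of $\y$ is much more
informative about $\n_r$ than the resistance $R_r$ allows. The quantity
that we propagate up the tree is
\[
a_u=\max_x\ \rho^2(X_u^1;\y_u\mid X_u^-=x).
\]
It measures what the data say about one individual to an observer who
knows the states of all the others at $u$.

\subsection{Hiding an Individual Along an Edge}

We begin with a discrete form of Stam's inequality.

\begin{lemma}\label{stam}
Let $\zeta_0,\dots,\zeta_M$ be i.i.d., and suppose that the
conditional law of $Y$ is a symmetric function of them. Let $f$ be
centered with $\|f\|\le1$, and put
\[
\alpha=\|\E[f(\zeta_0)\mid Y,\zeta_1,\dots,\zeta_M]\|^2,\qquad
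\beta=\|\E[f(\zeta_0)\mid Y]\|^2 .
\]
Then $1/\beta\ge1/\alpha+M$.
\end{lemma}
\begin{proof}
Call the two conditional expectations $A$ and $F$, and assume
$\beta>0$. Since $\E[A\mid\zeta_1,\dots,\zeta_M]=0$, the variables
$A,f(\zeta_1),\dots,f(\zeta_M)$ are orthogonal. By symmetry, each has
inner product $\beta$ with $F$. Bessel's inequality gives
$\beta\ge\beta^2/\alpha+M\beta^2$.
\end{proof}

\begin{lemma}\label{blanket}
Let $v$ be a child of $u$ and let $I\subseteq\{2,\dots,N\}$. Given any
values of $X_u^-$ and $(X_v^m)_{m\in I}$, the squared maximal
correlation of $X_v^1$ and $\y_v$ is at most
$\big(1/a_v-1+\delta(N-|I|)\big)^{-1}$.
\end{lemma}
\begin{proof}
Each individual outside $I\cup\{1\}$ redraws its state from $\mu_v$
with probability $\delta$. Reveal which ones did so, and reveal the
states at $v$ of those that did not. This information is independent
of $X_v^1$, and adding it can only increase the norm of a conditional
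expectation. There remain $M\sim\mathrm{Bin}(N-|I|-1,\delta)$ hidden
states, which together with $X_v^1$ are i.i.d. Lemma~\ref{stam} applies
with $\alpha\le a_v$ and gives the bound $\E[1/(1/a_v+M)]$. Since
$a_v\le1$, the integrand is a concave nondecreasing function of
$1/(1+M)$. Now use Jensen's inequality and
$\E[1/(1+M)]\le1/(\delta(N-|I|))$.
\end{proof}

\subsection{Combining the Branches at a Node}

The next lemma limits what can be gained by combining independent
observations. It is proved in Appendix~\ref{app-merge}.

\begin{lemma}\label{merge}
Let $\xi$ have a law $\mu$ with $\min_i\mu(i)\ge1/K$, and let
$Y_1,\dots,Y_d$ be independent given $\xi$. Write
$Y=(Y_1,\dots,Y_d)$. For every centered $f$ with $\|f\|\le1$,
\[
\|\E[f(\xi)\mid Y]\|^2\le\sum_k\|\E[f(\xi)\mid Y_k]\|^2
+C\rho^2(\xi;Y)\sum_k\rho^2(\xi;Y_k)
\]
with $C=36K^2$. If $\Pr(\xi=i\mid Y_k)\ge\delta\mu(i)$ for all $i$ and
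$k$, then we may take $C=9K/\delta$.
\end{lemma}

\begin{theorem}\label{info}
If $N\ge40K/\delta^2$, then on every tree
\[
\rho^2(\n_r;\y)\le\frac4\delta\cdot\frac1{1+R_r}.
\]
\end{theorem}
\begin{proof}
Put $C=9K/\delta$ and $\kappa=\delta N/2$, so that $C+1\le\kappa/2$.
We prove by induction that
\begin{equation}\label{abound}
1/a_u\ge\kappa R_u-C .
\end{equation}
This is trivial at the leaves. Suppose that it holds for the children
$v$ of $u$, and condition on $X_u^-=x$. Lemma~\ref{blanket} with
$I=\emptyset$ gives $\rho^2(X_v^1;\y_v\mid x)\le1/(\kappa(R_v+1))$.
The variables $X_u^1,X_v^1,\y_v$ still form a Markov chain, so
\begin{equation}\label{sbound}
\sum_v\rho^2(X_u^1;\y_v\mid x)\le
\sum_v\frac{\lambda_v^2}{\kappa(R_v+1)}\le\frac1{\kappa R_u}.
\end{equation}
The $\y_v$ are independent given $X_u^1$. The posterior of $X_u^1$
given $\y_v$ is a mixture of the laws
$\Pr(X_u=\cdot\mid X_v=j)\ge\delta\mu_u$. Hence Lemma~\ref{merge}
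gives $a_u\le(1+Ca_u)/(\kappa R_u)$, which is \eqref{abound}.

Now let $F$ be a function of $\y$ with variance $1$, and put
$\Phi=\E[F\mid\n_r]$. The Efron--Stein inequality \citep{es81} bounds
the variance of a function of independent variables by the sum, over
the variables, of its expected conditional variance given the others.
Therefore
\begin{equation}\label{es}
\var\,\Phi\le N\,\E\,\var(\Phi\mid X_r^-)
\le Na_r\,\E\,\var(F\mid X_r^-)\le Na_r .
\end{equation}
So $\rho^2=\rho^2(\n_r;\y)$ is at most $\min(1,Na_r)$. By
\eqref{abound},
$\kappa(1+R_r)\le1/a_r+C+\kappa\le(N+3\kappa/2)/\rho^2$, and
$N/\kappa+3/2\le4/\delta$.
\end{proof}

The theorem does not need a leading mode, and it remains true if the
counts are observed with noise. When a leading mode exists,
Proposition~\ref{linear} shows that the GCGM attains the bound up to
the factor $4/\delta$.

\section{Accuracy of the Gaussian Posterior Mean}

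For the posterior mean, we can replace the factor $4/\delta$ by
$1+O(1/N)$. The error is measured relative to the exact answer, so the
following bound is informative even when the signal is exponentially
small in the depth.

\begin{theorem}\label{accuracy}
For every tree model with a leading mode and every $N$,
\[
\big\|\E[S\mid\y]-\hat S\big\|^2\le\frac{200K}{\delta^4N}\,
\big\|\E[S\mid\y]\big\|^2 .
\]
In particular, for every Potts model, with $|\cdot|_2$ the Euclidean
norm,
\[
\E\,\big|\E[\n_r\mid\y]-\hat\n_r\big|_2^2\le\frac{200L}{\delta^4N}\;
\E\,\big|\E[\n_r\mid\y]-\E\n_r\big|_2^2 .
\]
\end{theorem}

The second statement follows from the first by summing over an
orthonormal basis of centered functions. To prove the first, put
$\eps=200K/(\delta^4N)$. As $\hat S$ is an orthogonal projection of
$\E[S\mid\y]$, we may assume $\eps<1$. Then $N>200$, and
\eqref{abound} and \eqref{sbound} hold with $C$ and $\kappa$ as above.
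For a child $v$ of $u$, define
\[
\alpha_u=\|\E[g_u(X_u^1)\mid\y_u,X_u^-]\|^2,\qquad
\beta_v=\|\E[g_v(X_v^1)\mid\y_v,X_u^-]\|^2,
\]
\[
B_v=NR_v+1+(N-1)\tau_v,\qquad \eps_v=1-\frac1{\beta_vB_v}.
\]
Note that $N(R_v+\tau_v)\le B_v\le N(R_v+1)$. We will see that $1/B_v$
is the part of $\beta_v$ achieved by a linear estimator. Our aim is to
show that $\eps_v\le\eps$ for all $v$.

\subsection{A Sharp Edge Inequality}

Fix an edge $(u,v)$ and drop the subscript from $\lambda_v$, $\tau_v$,
$B_v$ and $\beta_v$. Write $\xi_m=X_u^m$, $\zeta_m=X_v^m$ and
$\eta^m=g_v(\zeta_m)-\lambda g_u(\xi_m)$. For a function $G$ of
$(\y_v,X_u^-)$ that is symmetric in the coordinates of $X_u^-$, let
\[
D(G)=\ip{G}{\eta^2-\tau g_v(\zeta_1)},
\]
where the superscript in $\eta^2$ refers to individual $2$. The counts
cannot tell $\zeta_1$ from $\zeta_2$, and this forces $D(G)$ to be
small. Appendix~\ref{app-swap} proves the following bound.

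\begin{lemma}\label{swap}
$\displaystyle D(G)^2\le\frac{8K\tau}{\delta^2(N-1)B}\,\|G\|^2$.
\end{lemma}

\begin{lemma}\label{edge}
We have $0\le\eps_v<1$ and
\[
\frac1{\beta_v}\ge\frac1{\alpha_v}
+\Big(1-\frac{\eps_v}2\Big)(N-1)\tau_v-\frac{16K}{\delta^2}.
\]
\end{lemma}
\begin{proof}
Let $F=\E[g_v(\zeta_1)\mid\y_v,X_u^-]$, and consider the linear
statistic
\[
\ell=\sum_{m\ge1}t_v^m-\lambda\sum_{m\ge2}g_u(\xi_m)
=g_v(\zeta_1)+\sum_{m\ge2}\eta^m+\sum_{m\ge1}e_v^m .
\]
Both are functions of $(\y_v,X_u^-)$ that are symmetric in $X_u^-$.
The terms on the right are orthogonal, so $\|\ell\|^2=B$,
$\ip{F}{\ell}=\ip{g_v(\zeta_1)}{\ell}=1$ and $D(\ell)=0$. Thus
$G=F-\ell/B$ has $\|G\|^2=\beta-1/B=\eps_v\beta$ and $D(G)=D(F)$. In
particular $\beta\ge1/B$ and $0\le\eps_v<1$. Lemma~\ref{swap} now
gives
\begin{equation}\label{dsmall}
\frac{2(N-1)|D(F)|}{\beta}\le
\sqrt{\frac{32K}{\delta^2}\,\eps_v(N-1)\tau}
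\le\frac{\eps_v}2(N-1)\tau+\frac{16K}{\delta^2}.
\end{equation}

Let $A=\E[g_v(\zeta_1)\mid\y_v,X_v^-]$. Conditioning also on $X_u^-$
does not change $A$. Hence $\ip{F}{A}=\beta$ and
$\E[A\mid X_u^-,X_v^-]=0$, so $A$ and the $\eta^m$ with $m\ge2$ are
orthogonal. By symmetry $\ip{F}{\eta^m}=\tau\beta+D(F)$ for $m\ge2$.
Bessel's inequality yields
\[
\beta\ge\frac{\beta^2}{\alpha_v}+(N-1)\frac{(\tau\beta+D(F))^2}{\tau}
\ge\frac{\beta^2}{\alpha_v}+(N-1)\big(\tau\beta^2-2\beta|D(F)|\big).
\]
Divide by $\beta^2$ and apply \eqref{dsmall}.
\end{proof}

\subsection{Propagating the Error}

\begin{proof}[Proof of Theorem~\ref{accuracy}]
We first show that if $\eps_v\le\eps$ for all children $v$ of $u$,
then
\begin{equation}\label{node}
1/\alpha_u\ge(1-\eps)NR_u-C',\qquad C'=8C/\delta^2=72K/\delta^3 .
\end{equation}
Put $s=(1-\eps)NR_u$. If $\kappa R_u<2C$, which includes the case of a
leaf, then $s<4C/\delta\le C'$ and there is nothing to prove.
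Otherwise \eqref{abound} gives $a_u\le2/(\kappa R_u)$. Apply
Lemma~\ref{merge} to $g_u$ given $X_u^-=x$, use \eqref{sbound}, and
average over $x$. Since $1/\beta_v\ge(1-\eps)N(R_v+\tau_v)$, we get
\[
\alpha_u\le\sum_v\lambda_v^2\beta_v+\frac{2C}{(\kappa R_u)^2}
\le\frac1s+\frac{C'}{s^2}.
\]
So $1/\alpha_u\ge s^2/(s+C')\ge s-C'$, as claimed.

Next we show that $\eps_v\le\eps$, by induction from the leaves.
Insert \eqref{node} for the node $v$ into Lemma~\ref{edge}, and write
$1/\beta_v=(1-\eps_v)B_v$. After rearranging,
\[
(\eps_v-\eps)(NR_v+1)+\frac{\eps_v}2(N-1)\tau_v
\le C'+1+\frac{16K}{\delta^2}\le\frac{89K}{\delta^3}.
\]
If $\eps_v>\eps$, the left side would exceed
$\eps(N-1)\delta/2\ge99K/\delta^3$. This completes the induction.

Finally, let $q=\|\E[S\mid\y]\|^2=N\|\E[g_r(X_r^1)\mid\y]\|^2$.
Lemma~\ref{stam} with $M=N-1$, together with \eqref{node} and
$\eps N\ge C'+1$, gives
\[
N/q\ge1/\alpha_r+N-1\ge(1-\eps)N(1+R_r).
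\]
By Proposition~\ref{linear}, this says that
$\|\hat S\|^2\ge(1-\eps)q$. Therefore
$\|\E[S\mid\y]-\hat S\|^2=q-\|\hat S\|^2\le\eps q$.
\end{proof}

\section{Reconstruction from Counts}\label{sec-ks}

We now let every edge carry the same transition matrix $P$, which may
have zero entries, and draw the root from a positive stationary law
$\mu$. Let $\lambda$ be the second largest modulus of an eigenvalue of
$P$. In this section $R_u$ is defined by \eqref{resist} with
$\lambda_v=\lambda$ and $\tau_v=1-\lambda^2$. For reversible $P$ this
agrees with the earlier definition.

On an infinite, locally finite tree, let $\y^{(k)}$ be the counts at
depth $k$. We say that the counts are \emph{reconstructible} if
$\rho(\n_r;\y^{(k)})$ does not tend to $0$. Since $\n_r$ takes finitely
many values, this is equivalent to the usual definition by total
variation distance.

\begin{theorem}\label{ks}
Suppose that $P$ is ergodic and reversible or, more generally, that
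$P$ is diagonalizable over $\mathbb C$ and $\rho(X_u;X_v)<1$ on an
edge. Let $\lambda>0$. There are $N_0$ and $C_0$, depending only on
$P$, such that the following hold for all $N\ge N_0$.
\begin{itemize}
\item[(i)] On every finite tree,
$\displaystyle\frac1{1+R_r}\le\rho^2(\n_r;\y)\le\frac{C_0}{1+R_r}$.
\item[(ii)] Give each edge between depths $j-1$ and $j$ of an infinite
tree the resistance $\lambda^{-2j}$. The counts are reconstructible if
and only if the effective resistance from the root to infinity is
finite.
\item[(iii)] On the $d$-ary tree, the counts are reconstructible if
and only if $d\lambda^2>1$.
\end{itemize}
If $P$ is reversible and positive, we may take $N_0=40K/\delta^2$ and
$C_0=4/\delta$.
\end{theorem}
\begin{proof}
For the lower bound in (i), choose $g$ with $Pg=\sigma g$,
$|\sigma|=\lambda$ and $\|g\|=1$. Define $t_u$ as before, with
$g_u=g(X_u)$ and with $t_v/\sigma$ in place of $t_v/\lambda_v$. The
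first step in the proof of Proposition~\ref{linear} is unchanged, so
$\E[t_r\mid X_r]=g(X_r)$ and $\|t_r\|^2=1+R_r$. Hence $\sum_mt_r^m$
and $\sum_mg(X_r^m)$ have squared correlation $1/(1+R_r)$. Complex
functions are allowed here, because complexification preserves the
norm of an operator between Hilbert spaces.

For positive reversible $P$, the upper bound is Theorem~\ref{info}.
The general case needs a substitute for Lemma~\ref{blanket}, and is
proved in Appendix~\ref{app-ks}.

By the series and parallel laws, $R_r/(1-\lambda^2)$ for the data
$\y^{(k)}$ is the effective resistance between the root and depth $k$.
This gives (ii). On the $d$-ary tree that resistance is
$\sum_{j=1}^k(d\lambda^2)^{-j}$, which gives (iii).
\end{proof}

For example, a single proper $L$-coloring of the $d$-ary tree becomes
reconstructible at degree $(1+o(1))L\log L$ \citep{sly09}. If we count
enough independent colorings, with $L\ge3$, then reconstruction is
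possible exactly when $d>(L-1)^2$.

\section{Evaluating the Bounds}

In this section, we test the theorems on examples that can be analyzed
directly. The first two show that the dependence on $N$ and $L$ cannot
be improved. The proof of part (ii) adapts the diluted-subtree
argument of \citet{m01}.

\begin{proposition}\label{sharp}
Consider the Potts model with $L\ge3$ and parameter $\lambda\in(0,1)$
on every edge.
\begin{itemize}
\item[(i)] If the tree consists of the root and two leaves, then for
every $N$
\[
\frac{\|\E[S\mid\y]-\hat S\|^2}{\|\E[S\mid\y]\|^2}\ge
\frac{\lambda^4(1-\lambda)^4}{4}\cdot\frac{L-2}{L-2+2N}.
\]
\item[(ii)] Suppose that $d\lambda^2\le1<d\lambda$. There is
$\gamma_0=\gamma_0(d,\lambda)>0$ such that the counts on the $d$-ary
tree are reconstructible if $N\le\gamma_0L$, and are not
reconstructible if $N\ge40L/(1-\lambda)^2$. In the first case the
relative error of the GCGM tends to $1$ with the depth.
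\end{itemize}
\end{proposition}
\begin{proof}
On each edge, each individual copies its state with probability
$\lambda$ and otherwise redraws it uniformly.

Proof of (i): Let $v,w$ be the leaves, let $g=g_r$, and put
$\phi(j,k)=Lg(j)\I(j=k)-g(j)-g(k)$. This function is centered in each
argument and satisfies $\phi(j,j)=(L-2)g(j)$. Its mean square is $L-2$
for independent uniform arguments. It follows that $\phi(X_v,X_w)$ has
mean square at most $(L-2)^2$, and that its conditional mean given
$X_u$ is $\lambda^2(L-2)g(X_u)$ for each $u\in\{r,v,w\}$.

The statistic $Q=\sum_{m,m'}\phi(X_v^m,X_w^{m'})$ is a function of
$\y$. Terms with different sets $\{m,m'\}$ are orthogonal, so
$\|Q\|^2\le N(L-2)(L-2+2N)$. By Proposition~\ref{linear},
$\hat S=cN^{-1/2}\sum_m(g(X_v^m)+g(X_w^m))$ with
$c=\lambda/(1+\lambda^2)$. Only the terms of $Q$ with $m=m'$ are
correlated with $S-\hat S$, and they give
\[
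\ip{\E[S\mid\y]-\hat S}{Q}=\sqrt N\,\lambda^2(L-2)(1-2c)
\ge\tfrac12\sqrt N\,\lambda^2(1-\lambda)^2(L-2).
\]
Now use the Cauchy--Schwarz inequality and $\|\E[S\mid\y]\|\le1$.

Proof of (ii): The claim for large $N$ is Theorem~\ref{ks} with
$\delta=1-\lambda$ and $K=L$. For the other claim, let $Z_h$ be the
number of nodes at depth $h$ that individual $1$ reaches by copying
alone. This branching process survives with some probability $\pi>0$,
and then tends to infinity. Fix $h$ with
$\Pr(\mathrm{Bin}(Z_h,\pi/2)\ge2)\ge\pi/2$. Put $\Delta=d^h$ and
$\gamma=N/L$.

Mark a node $w$ at depth $kh$ if $\n_w(1)\ge1$. Working upward, mark a
node at depth $jh$ if at least two of its descendants at depth
$(j+1)h$ are marked. By induction, if individual $1$ has state $1$ at
such a node, the node is marked with probability at least $\pi/2$,
whatever the other states there. If no individual has state $1$ at the
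node, it is marked with probability at most $4\Delta\gamma$, provided
that $\gamma\le1/(4\Delta^3)$. Indeed, state $1$ appears within the
next $h$ levels with probability at most $2\Delta\gamma$. If it does
not, then by induction two descendants are marked with probability at
most $\frac12\Delta^2(4\Delta\gamma)^2\le2\Delta\gamma$.

For small $\gamma$, the root is therefore marked with probability at
most $\gamma+4\Delta\gamma\le\pi/4$. The indicator of this event has
covariance at least $\gamma\pi/4$ with $\n_r(1)$. So the variance of
$\E[\n_r(1)\mid\y^{(k)}]$, which is nonincreasing in $k$, stays at
least $(\gamma\pi/4)^2$. The variance of $\hat\n_r(1)$ tends to $0$ by
Proposition~\ref{linear}.
\end{proof}

Our last example shows why Theorem~\ref{accuracy} concerns a leading
mode. Let $\X=\{-1,0,1\}$ and $P(i,j)=(1+ij/2)/3$, and take a star with
$d$ leaves. The function $f(i)=3i^2-2$ satisfies $Pf=0$, so the GCGM
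estimates $\sum_mf(X_r^m)$ by $0$. Given $\n_r$, however, the leaf
counts are i.i.d.\ with generating function
$\prod_i(\sum_jP(i,j)z_j)^{\n_r(i)}$, which determines $\n_r$ by unique
factorization. For any fixed $N$, exact inference thus recovers
$\n_r$ as $d\to\infty$. No bound that is uniform over trees can cover
every direction.

\section{Concluding Remarks}

We have shown that a population whose size depends only on the local
parameters makes the GCGM accurate for the leading mode on every tree,
and makes the Kesten--Stigum bound exact. For Potts models the
governing quantity is $N/L$, the number of individuals per state. This
agrees with the scaling seen in the simulations of \citet{lsd14},
although their migration model and Poisson observations lie outside
Theorem~\ref{accuracy}. That theorem assumes exact counts and positive
transition probabilities, and we have not optimized its constant or
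its power of $\delta$. The critical value of $N/L$ in
Proposition~\ref{sharp} remains to be found.

\appendix
\section{Proof of Lemma~\ref{merge}}\label{app-merge}

Write $J_k=\|\E[f(\xi)\mid Y_k]\|^2$ and $\rho_k=\rho(\xi;Y_k)$. We
prove that
\begin{equation}\label{two}
J:=\|\E[f(\xi)\mid Y_1,Y_2]\|^2\le J_1+J_2+C\rho_1^2\rho_2^2,
\end{equation}
using the hypothesis on $\delta$ only for $Y_2$. The lemma follows by
adding the observations one at a time, since
$\rho(\xi;(Y_1,\dots,Y_k))\le\rho(\xi;Y)$.

Let $h_k(i)=\Pr(\xi=i\mid Y_k)/\mu(i)-1$. In the rest of this proof,
inner products are in $L^2(\mu)$, and $\E$ refers to the law under
which $Y_1$ and $Y_2$ are independent with their true marginals. We
have $\E h_k=0$ and $\ip{h_k}{h_k}\le K-1$. The covariance operator
$\Gamma_k=\E[h_k\otimes h_k]$ has norm $\rho_k^2$. Testing it on
$\I(\cdot=i)/\mu(i)-1$ gives $\E h_k(i)^2\le(K-1)\rho_k^2$. Put
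\[
m_k=\ip{f}{h_k},\quad m=m_1+m_2,\quad b=\ip{f}{h_1h_2},\quad
z=\ip{h_1}{h_2},\quad Z=1+z .
\]
By Bayes' rule, the true law of $(Y_1,Y_2)$ has density $Z$, and the
posterior mean of $f$ is $U/Z$ with $U=m+b$. If $Z=0$ then $U=0$, and
we read the quotients below as $0$. Take expectations in
\[
\frac{U^2}{Z}=2mU-Zm^2+\frac{(U-Zm)^2}{Z}.
\]
Independence gives $\E[mU]=J_1+J_2$ and
$\E[Zm^2]=J_1+J_2+2\ip{\Gamma_1f}{\Gamma_2f}$. Hence
\begin{equation}\label{exact}
J=J_1+J_2-2\ip{\Gamma_1f}{\Gamma_2f}+\E\frac{(b-zm)^2}{Z}.
\end{equation}
The inner product is at most $\rho_1^2\rho_2^2$ in absolute value.
Furthermore,
\[
\E b^2\le\rho_2^2\sum_i\mu(i)f(i)^2\,\E h_1(i)^2,\qquad
\E[z^2m_1^2]=\E\big[m_1^2\ip{h_1}{\Gamma_2h_1}\big].
\]
Both are at most $(K-1)\rho_1^2\rho_2^2$, and so is $\E[z^2m_2^2]$.
Thus $\E(b-zm)^2\le9(K-1)\rho_1^2\rho_2^2$.

If $1+h_2\ge\delta$, then $Z=\ip{1+h_1}{1+h_2}\ge\delta$, and
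\eqref{two} holds with $C=2+9(K-1)/\delta\le9K/\delta$.

In general, the event $Z\ge1/2$ contributes at most
$18(K-1)\rho_1^2\rho_2^2$ to the last term of \eqref{exact}. Each of
$U/Z$, $m_1$ and $m_2$ is bounded in absolute value by
$\max|f|\le\sqrt K$. So on the event $Z<1/2$ the integrand satisfies
$Z(U/Z-m)^2\le9K/2\le18Kz^2$. Finally,
$\E z^2=\mathrm{tr}(\Gamma_1\Gamma_2)\le K\rho_1^2\rho_2^2$. This gives
\eqref{two} with $C=2+18(K-1)+18K^2\le36K^2$. \qed

\section{Proof of Lemma~\ref{swap}}\label{app-swap}

Let $\Phi(i,j,k)=\E[G\mid\xi_2=i,\zeta_2=j,\zeta_1=k]$. Exchanging
$\zeta_1$ and $\zeta_2$ does not change $\n_v$, so
$\Phi(i,j,k)=\Phi(i,k,j)$. Write
\[
\Phi(i,j,k)=\Phi_0(i,j)+\psi(k)+H(i,j,k),
\]
where $\Phi_0(i,j)=\E[G\mid\xi_2=i,\zeta_2=j]$ and
$\psi(k)=\E[G\mid\zeta_1=k]-\E G$. For $m\ge2$, the variable
$H_m=H(\xi_m,\zeta_m,\zeta_1)$ has mean zero given $\zeta_1$, and also
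given $(\xi_m,\zeta_m)$.

We first bound $D(G)$ in terms of $H$. Averaging the symmetry relation
over $k\sim\mu_v$ gives
\[
\Phi_0(i,j)=\sum_k\mu_v(k)\Phi_0(i,k)+\psi(j)+\sum_k\mu_v(k)H(i,k,j).
\]
Multiply by $\eta(i,j)=g_v(j)-\lambda g_u(i)$ and average over
$(i,j)\sim\mu_{uv}$. By \eqref{eta}, the first term on the right
contributes $0$ and the second contributes
$\tau\ip{G}{g_v(\zeta_1)}$. Therefore
\[
D(G)=\sum_{i,j,k}\mu_u(i)\mu_v(j)\mu_v(k)\,p_v(i,j)\,\eta(i,j)\,H(i,k,j).
\]
Apply the Cauchy--Schwarz inequality, and use
$p_v(i,j)\le(K/\delta)\,p_v(i,k)$ in the factor that contains $H$:
\begin{equation}\label{dh}
D(G)^2\le\tau\cdot\frac K\delta
\sum_{i,j,k}\mu_u(i)\mu_v(j)\mu_v(k)\,p_v(i,k)\,H(i,k,j)^2
=\frac{K\tau}{\delta}\|H_2\|^2 .
\end{equation}

We now bound $H$. Choose $I\subseteq\{2,\dots,N\}$ of size
$n=\lfloor N/2\rfloor$, and put $\bar H=\sum_{m\in I}H_m$. The $H_m$
are orthogonal, and $\ip{G}{H_m}=\|H_2\|^2$ by symmetry. So
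$\|\bar H\|^2=\ip{G}{\bar H}=n\|H_2\|^2$. Let $\mathcal F$ be generated
by $X_u^-$ and $(\zeta_m)_{m\in I}$. Given $\mathcal F$, the variable
$\bar H$ is a centered function of $\zeta_1$. By \eqref{abound},
\[
1/a_v-1+\delta(N-n)\ge\kappa R_v+\kappa/2\ge\delta B/4 .
\]
Lemma~\ref{blanket} therefore gives
$\|\E[\bar H\mid\y_v,\mathcal F]\|^2\le4\|\bar H\|^2/(\delta B)$. Since
$G$ is determined by $\y_v$ and $\mathcal F$,
\[
n^2\|H_2\|^4=\ip{G}{\E[\bar H\mid\y_v,\mathcal F]}^2
\le\frac{4n}{\delta B}\|G\|^2\|H_2\|^2 .
\]
Thus $\|H_2\|^2\le8\|G\|^2/(\delta(N-1)B)$. Substituting this in
\eqref{dh} proves the lemma. \qed

\section{Proof of Theorem~\ref{ks}: The General Upper Bound}
\label{app-ks}

When $P$ has zeros, a population concentrated on a few states may fail
to hide an individual. We show that a balanced population does hide
it, and that any population is very likely to become balanced within a
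bounded number of steps. All constants below depend only on $P$, and
$N$ is large.

\paragraph{An Adapted Norm.}
Following \citet{jm04}, we use a norm adapted to the spectrum. Let
$P^*f(j)=\E[f(X_u)\mid X_v=j]$ be the adjoint of $P$ in $L^2(\mu)$. On
centered functions it has norm $\varrho=\rho(X_u;X_v)<1$ and spectral
radius $\lambda$. Put $|f|=\sup_{k\ge0}\lambda^{-k}\|P^{*k}f\|$. Since
$P^*$ is diagonalizable, there is a constant $\Lambda$ with
\[
\|f\|\le|f|\le\Lambda\|f\|,\qquad |P^*f|\le\lambda|f| .
\]
Given $X_u^-=x$, and with suprema over centered $f$ with $|f|\le1$,
define
\[
a_u(x)=\sup\|\E[f(X_u^1)\mid\y_u,x]\|^2,\qquad
c_v(x)=\sup\|\E[f(X_v^1)\mid\y_v,x]\|^2 .
\]
These are at most $1$ and depend only on the counts of $x$. The
corresponding squared maximal correlations are at most $\Lambda^2$
times as large. With $s=\sum_v\lambda^2c_v(x)$ and $C=36K^2\Lambda^4$,
Lemma~\ref{merge} gives $a_u(x)\le s+Ca_u(x)s$, that is,
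\begin{equation}\label{gnode}
\frac1{a_u(x)}\ge\frac1{\sum_v\lambda^2c_v(x)}-C .
\end{equation}
Revealing $X_v^-$ shows that
$c_v(x)\le m_v(x):=\E[a_v(X_v^-)\mid X_u^-=x]$.

\paragraph{Balanced Populations.}
Let $\nu_x$ be the empirical distribution of $x$, put
$\theta=(1+\varrho)/2$, and define
\[
\A_j=\big\{x:\|\nu_x/\mu-1\|\le\theta^{-j}/(2\sqrt K)\big\}.
\]
On $\A_0$ we have $\nu_x\ge\mu/2$. For some constant $h$, the set
$\A_h$ contains every $x$. Given $X_u^-=x$, the mean of
$\nu_{X_v^-}/\mu-1$ is $P^*(\nu_x/\mu-1)$. Let $j'=\max(j-1,0)$. As
$\varrho<\theta$, Hoeffding's inequality gives
\begin{equation}\label{drift}
\Pr(X_v^-\notin\A_{j'}\mid X_u^-=x)\le p\qquad(x\in\A_j),
\end{equation}
where $p=e^{-c_1N}$ for a constant $c_1>0$.

\paragraph{A Substitute for the Blanket.}
Join distinct states $j$ and $k$ if $P(i,j)P(i,k)>0$ for some
\emph{witness} $i$. This graph is connected. Otherwise $X_u$ would
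determine the component of $X_v$, contradicting $\varrho<1$. Fix a
spanning tree of the graph and a witness for each of its edges. A
\emph{block} is a set of $2(L-1)$ individuals, two for each of these
edges, whose state at $u$ is the witness of that edge.

With positive probability, each pair moves to the two endpoints of its
edge. Call the resulting count vector $\mathbf z$. Shifting one
individual along each edge of the path from state $1$ to state $j$
shows that $\mathbf z-\mathbf e_1+\mathbf e_j$ also has positive
probability, for every $j$. Here $\mathbf e_j$ is a unit vector. So the
count vector of a block at $v$ is a mixture. With a constant positive
probability the block \emph{succeeds}, and its count vector is
$\mathbf z-\mathbf e_1+\mathbf e_\zeta$ with $\zeta\sim\mu$.

Any $x\in\A_0$ contains at least $\lfloor(N-1)/(4KL)\rfloor$ disjoint
blocks. After decreasing $c_1$ if necessary, the number $M$ of
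successes is at least $M_0=c_2N$ except with probability $p$, for a
constant $c_2>0$. Reveal which blocks succeed, and reveal the counts at
$v$ of all other individuals except individual $1$. Then $\n_v$ is a
known vector plus the counts of $M+1$ i.i.d.\ variables, one of which
is $X_v^1$. Let $\bar a$ be the conditional mean of $a_v(X_v^-)$ given
what was revealed, and let $a_v^*=\max_xa_v(x)$. Lemma~\ref{stam} gives
$c_v(x)\le\E[\bar a/(1+M\bar a)]$. On the event $M<M_0$, use
$\bar a\le\bar a/(1+M_0\bar a)+M_0\bar a^2$. By concavity we obtain
\begin{equation}\label{gedge}
c_v(x)\le\frac1{1/m_v(x)+M_0}+pM_0(a_v^*)^2\qquad(x\in\A_0).
\end{equation}

\paragraph{The Induction.}
Put $\kappa=M_0/2$, and define
\[
b_0=C,\qquad b_j=C+\lambda^{-2}(b_{j-1}+\kappa+1),\qquad
W=1+\kappa+b_h .
\]
Since $W=O(N)$, we may choose $N_0$ so that $\kappa\ge C+2$ and
$pM_0W^2\le1/2$ for $N\ge N_0$. We claim that
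\begin{equation}\label{gclaim}
1/a_u(x)\ge\kappa R_u-b_j\qquad(x\in\A_j,\ 0\le j\le h).
\end{equation}
This is trivial at the leaves. Assume it for a child $v$ of $u$, and
put $z=\kappa(R_v+1)$. From $1/a_v^*\ge\max(1,\kappa R_v-b_h)$ we get
$a_v^*\le W/z$.

Let $x\in\A_j$ and $t=\kappa R_v-b_{j'}$. We first show that
$1/m_v(x)\ge t-1$. We may assume $t>1$ and $a_v^*>0$. Since $t\le z$
and $t-1/a_v^*\le W$, we have
$a_v^*-1/t=a_v^*(t-1/a_v^*)/t\le W^2/t^2$. By \eqref{drift},
\[
m_v(x)\le\frac1t+\frac{pW^2}{t^2}\le\frac1t+\frac1{t^2}\le\frac1{t-1}.
\]
For $j\ge1$, this gives $1/c_v(x)\ge z-(b_{j-1}+\kappa+1)$. For $j=0$,
it gives $1/m_v(x)+M_0\ge z+1$, and then \eqref{gedge} yields
\[
c_v(x)\le\frac1{z+1}+\frac1{2z^2}\le\frac1z .
\]
In both cases
\[
\frac1{\lambda^2c_v(x)}\ge r_v-b,\qquad\text{where }\
r_v=\frac{\kappa(R_v+1-\lambda^2)}{\lambda^2},\quad b=b_j-C .
\]
If $\kappa R_u\le b$, then \eqref{gclaim} is trivial. Otherwise, we
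have $\sum_v1/r_v=1/(\kappa R_u)$. So $r_v\ge\kappa R_u$ and
$r_v-b\ge r_v(1-b/(\kappa R_u))$. It follows that
$\sum_v\lambda^2c_v(x)\le1/(\kappa R_u-b)$, and \eqref{gnode} gives
\eqref{gclaim}.

Finally, as in \eqref{es}, $\rho^2=\rho^2(\n_r;\y)$ is at most
$\min(1,N\Lambda^2a_r^*)$. By \eqref{gclaim},
$\kappa(1+R_r)\le(N\Lambda^2+b_h+\kappa)/\rho^2$. The ratio
$(N\Lambda^2+b_h+\kappa)/\kappa$ is bounded by a constant $C_0$. \qed

\end{document}
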